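# Cutoff for Edge Swaps on Uniform Random Multigraphs with Fixed Degree Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mixing time of the standard edge-swap sampler for uniformly random loopless multigraphs. On $d$-regular multigraphs with $n$ nodes and $m$ edges, the sampler has total variation cutoff after
$$\frac{m^2}{n}\log d+\frac{2m^4}{n^5}$$
steps. This holds for all degrees from superpolylogarithmic up to $\exp(n^{c})$. The two terms come from different mechanisms, which exchange dominance at $d\asymp n\sqrt{\log n}$. It follows that Chodrow's conjectured lower bound of order $m^3\log m$ holds in this range exactly when $m\gtrsim n^5\log n$. At bounded density we also prove cutoff for irregular degree sequences.

## 1. Introduction

Null-model analysis of interaction data calls for samples from the uniform distribution $\pi$ on the set $\mathcal G_{\mathbf d}$ of loopless multigraphs with degree sequence $\mathbf d$. The standard sampler is due to Fosdick et al. [2]. Let $w_{ij}$ be the number of edges joining $i$ and $j$. In one step, we draw two of the $m$ edges uniformly. If they share a node, nothing happens. If they are $ij$ and $kl$, then with probability $1/(w_{ij}w_{kl})$ we replace them by one of the other two pairings of these nodes, chosen by a fair coin.

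Chodrow [1] derived an estimator of the expected adjacency matrix from the stationarity conditions of this chain. His motivation was that the chain appears to be very slow on dense multigraphs. He conjectured that it needs at least order $m^3\log m$ steps there, and asked for a precise statement and proof. In this article we find the mixing time to first order.

We first fix some notation. Let $\bar d=2m/n$ be the mean degree and $\rho=\bar d/n$ the density. Let $t_{\rm mix}(\varepsilon)$ be the number of steps after which the chain is within total variation distance $\varepsilon$ of $\pi$ from every initial state. Our condition on irregular sequences is that Chodrow's estimator has comparable entries. It is the analogue of the smoothness condition in [14].

**Definition 1.1 (Tame sequences).** For $\hat\beta\in\mathbb R^n_+$, put $\hat\chi_{ij}=\hat\beta_i\hat\beta_j/\sum_k\hat\beta_k$ and $\hat\omega_{ij}=\hat\chi_{ij}/(1-\hat\chi_{ij})$. A family of degree sequences is *tame* if, for some constant $C$, each member admits a $\hat\beta$ with $\sum_{j\ne i}\hat\omega_{ij}=d_i$ and $\rho/C\le\hat\omega_{ij}\le C\rho$ for all $i\neq j$.

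**Theorem 1.2.** *There is a constant $c_0>0$ with the following property. Let $n\to\infty$ and $\log\bar d/\log\log n\to\infty$. Suppose that $\mathbf d$ is regular with $\bar d\le\exp(n^{c_0})$, or that $\mathbf d$ is tame with $\rho=O(1)$. Then, for every fixed $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(\varepsilon)=(1+o(1))\,\frac{m^2}{n}\Big(\log\bar d+\frac{\rho^2}{2}\Big).$$

To see where the terms come from, start with all edges stacked on a perfect matching. Swaps are accepted at a rate governed by the number of occupied pairs of nodes. This number grows exponentially, which produces the logarithm. Once most pairs are occupied, a heavy pair drains only as fast as the remaining empty pairs allow. This produces $\rho^2/2$.

Most work on edge swaps concerns simple graphs. There, polynomial mixing goes back to [3] for regular degrees, and has recently been obtained for all bipartite degree sequences [6] and announced in general [7]. The order $n\log n$ is known for bounded degrees [4, 5]. The bipartite counterpart of our chain is the Diaconis–Gangolli walk on contingency tables [8], for which cutoff is listed as open in [10]. Cutoff is known for that walk over $\mathbb Z/q\mathbb Z$ [9], and for a fixed-dimensional projection of a switch chain on matchings [11].

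The closest result in spirit is that of Merle and Salez [12], who proved cutoff at time $n(\rho+\rho^2/2)$ for the mean-field zero-range process at fixed density. We follow their division of the problem into the melting of heavy sites and fast mixing afterwards. Here, however, there are $n$ conservation laws and the density is unbounded. Edge multiplicities were treated as queues by Ráth [13], for a different rewiring model.

### 1.1. Outline

Section 2 passes to continuous time. Section 3 shows that heavy pairs disappear by the claimed time. Section 4 proves a logarithmic Sobolev inequality on multigraphs without heavy pairs. Section 5 combines these results and proves the matching lower bound. Section 6 lists open questions. The three longest proofs are in the appendices.

## 2. Edge Swaps in Continuous Time

Put $x_{ij}=\mathbf 1(w_{ij}>0)$, $b_i=\sum_jx_{ij}$ and $y=\frac12\sum_ib_i$. Let $u_i=b_i/(n-1)$ and $v_i=1-u_i$. A bar denotes an average over nodes.

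A *swap vector* $\sigma$ has entries $-1$ on $ij,kl$ and $+1$ on $ik,jl$, for distinct $i,j,k,l$. Each move $W\to W+\sigma$ that keeps the entries nonnegative has probability $1/(m(m-1))$. We give each swap vector a Poisson clock of rate $r=1/((n-2)(n-3))$, and make the move, if possible, when it rings. Call the generator $\mathcal L$. A unit of time corresponds to $\nu=rm(m-1)\sim m^2/n^2$ steps, so the claimed mixing time becomes
$$T=n(\log\bar d+\rho^2/2).$$

The entry $w_{ij}$ increases at rate $r^+_{ij}$ and decreases at rate $x_{ij}r^-_{ij}$. Here $r^+_{ij}$ and $r^-_{ij}$ are the averages of $x_{ik}x_{jl}$ and of $x_{kl}$ over distinct $k,l\notin\{i,j\}$. Thus
$$r^+_{ij}\le rb_ib_j,\qquad r^-_{ij}=2r(y-b_i-b_j+x_{ij}),\tag{2.1}$$
$$|r^+_{ij}-u_iu_j|+|r^-_{ij}-\bar u|\le C(v_i+v_j+\bar v+1-x_{ij})/n.\tag{2.2}$$

By passing to subsequences, we may assume that $\rho\to0$, that $\rho\asymp1$, or that $\rho\to\infty$ and $\mathbf d$ is $d$-regular. Set
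$$\rho_-=\rho\wedge1,\quad \rho_+=\rho\vee1,\quad \ell=\log(2+\rho+\rho^{-1}),\quad L=\log^2m,\quad K=\lceil L^{14}\rceil .$$
Let $q=1$ if $\rho=O(1)$. Otherwise let $q$ be the largest odd integer below $\rho/2$. Define
$$\mathcal G^*=\{W\in\mathcal G_{\mathbf d}:\max w<Kq\}.$$
Constants $c,C$ may change from line to line. Exponents of $K$ are absolute, and we take $c_0$ so small that every power of $K$ that occurs is $o(n\rho_-)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$, uniformly in the initial state. We consider only times up to $3T\le m^C$, so we may take union bounds over nodes and jump times. By Freedman's inequality, a martingale with jumps at most $J$ and predictable quadratic variation at most $V$ is w.o.p. $O(\sqrt{VL}+JL)$. Similarly, for fixed $\gamma\in(0,\frac12]$, the exponential martingale of $\gamma w_e$ shows that w.o.p.
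$$w_e(t)-w_e(s)\le\int_s^t\big[(1+\gamma)r^+_e-(1-\gamma)r^-_e\big]+CL\quad\text{whenever }w_e>0\text{ on }[s,t).\tag{2.3}$$

## 3. A Dynamical Approach to Heavy Pairs

This section proves the following result.

**Theorem 3.1 (Melting).** *Fix $\epsilon\in(0,\frac12)$ and let $t_*=o(T/K)$. Let $t$ be uniform on $[(1+\epsilon)T,(1+2\epsilon)T]$. With probability $1-o(1)$, uniformly in the initial state, the chain stays in $\mathcal G^*$ throughout $[t,t+t_*]$. In particular, $\pi(\mathcal G^*)\to1$.*

### 3.1. Time Reversal

We need to know that stationarity conditions like those of [1] hold approximately far from stationarity. Our tool is a pathwise form of the entropy method of [15].

**Lemma 3.2.** *Let $X_t$ be a finite chain with rates $r(z,z')$, reversible for $\pi$ and started at $z_0$. Let $A$ be a function on transitions, let $0<\kappa\le1$ with $|\kappa A|\le1$, and put*
$$G(z)=\sum_{z'}r(z,z')\big[A(z,z')-\kappa A(z,z')^2+1-e^{A(z',z)}\big].$$
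*If $\sum_z\pi(z)e^{-H(z)}\le\pi(z_0)$, then for each $t$, with probability at least $1-2e^{-L}$,*
$$\int_0^tG(X_s)\,ds\le H(X_t)+2L/\kappa .$$

*Proof.* Let $J$ be the sum of $A$ over the jumps up to time $t$. The exponential martingale of $-\kappa J$ gives $J\ge\int\sum r(A-\kappa A^2)-L/\kappa$ with probability at least $1-e^{-L}$. Next let
$$Z=\exp\Big(J-\int_0^t\sum_{z'}r(X_s,z')\big(e^{A(z',X_s)}-1\big)ds\Big).$$
As a function of the reversed path, $Z$ is an exponential martingale of mean one. Hence $\pi(z_0)\,\mathbb E[Z;X_t=z]\le\pi(z)$, and so $\mathbb E[Ze^{-H(X_t)}]\le1$. Apply Markov's inequality. ∎

By Fubini's theorem, w.o.p. the conclusion holds outside a set of times of measure $m^{-\omega(1)}$. When $H$ is constant and $|G|\le m^C$, it therefore holds at all times, up to an additive $1$. We write $\nabla$ for the change of a function across a transition.

**Corollary 3.3.** *Let $F$ and $\Lambda$ take values in $\mathbb R^k$, with $\|\nabla F\|_1\le1$, $\|\Lambda\|_\infty\le1$ and $\sum_{z'}r|\nabla F_i|\le\lambda$ for each $i$. Suppose the total jump rate is at most $m^C$. Then w.o.p., for all $t\le 3T$,*
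$$\int_0^t\Lambda\cdot\mathcal LF\le\log\frac1{\pi(z_0)}+CL+\int_0^t\Big[\lambda\|\Lambda\|_2^2+2\sum_{z'}r\,|\nabla\Lambda\cdot\nabla F|\Big].\tag{3.1}$$
*If also $|\nabla\mathcal LF_i|\le B$ for each $i$, then*
$$\int_0^t\|\mathcal LF\|_2^2\le C\lambda\Big(\log\frac1{\pi(z_0)}+L+kBt\Big).\tag{3.2}$$

*Proof.* Take $\kappa=1$ and $A=\Lambda(z)\cdot\nabla F$. Then $A(z',z)=-A(z,z')-\nabla\Lambda\cdot\nabla F$, and Cauchy–Schwarz gives $\sum rA^2\le\lambda\|\Lambda\|_2^2$. Hence $G\ge2\Lambda\cdot\mathcal LF-2\lambda\|\Lambda\|_2^2-3\sum r|\nabla\Lambda\cdot\nabla F|$. For (3.2), take $\Lambda=\mathcal LF/2\lambda$. ∎

### 3.2. Growth of the Number of Occupied Pairs

**Lemma 3.4.** *For every $\epsilon>0$ there is $c_1>0$ with the following property. Put $y_0=c_1\rho_-n^2$, and let $\tau$ be the first time at which $y\ge y_0$. Then w.o.p.:*

*(a) the time in $[0,3T]$ spent with $y\le y_0$ is at most $(1+\epsilon)n\log\bar d+o(T)$;*

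*(b) $\int_0^\tau\bar u\le Cn\ell$;*

*(c) $\bar u\ge c\rho_-/\ell$ throughout $[\tau,3T]$.*

The proof is in Appendix A. We apply the lemma with an $\epsilon$ much smaller than that of Theorem 3.1.

*Proof of Theorem 3.1 when $\rho\to0$.* After time $\tau$, part (c) and (2.1) give $r^+_e\le C\rho^2=o(\bar u)$ and $r^-_e\sim\bar u$. By (2.3),
$$\max w(t)\le\Big(\max_i d_i-\tfrac14\int_\tau^t\bar u\Big)_++CL .$$
By (a), for $t\ge(1+\epsilon)T$ the integral is at least $c\rho T\gg\max_id_i$. ∎

### 3.3. Bounded Density

*Proof of Theorem 3.1 when $\rho\asymp1$.* We work after time $\tau$, so that $\bar u\ge c$.

*Typical rows.* Let $f_M(w+1)-f_M(w)=(w+1)\wedge M$ and $F_i=\sum_jf_M(w_{ij})/(1-\hat\chi_{ij})$. Put
$$\xi_i=\frac{b_i}{\hat\beta_i}\Big(\frac{\sum_k\hat\beta_k}{2y}\Big)^{1/2},\qquad\theta_i=\frac{\xi_i-1}{\xi_i+1}.$$
The $\xi_i$ are bounded. When $\max w<M$, the identity $\sum_j(\hat\omega_{ij}-w_{ij})=0$ and (2.2) give
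$$\mathcal LF_i=\bar u\sum_j\hat\omega_{ij}(w_{ij}+1)(\xi_i\xi_j-1)+O(1).$$
Now $\xi_i\xi_j-1=\frac12(\xi_i+1)(\xi_j+1)(\theta_i+\theta_j)$. Symmetrizing in $i$ and $j$,
$$\theta\cdot\mathcal LF\ge c\sum_{i\ne j}(\theta_i+\theta_j)^2-Cn\ge cn\|\theta\|_2^2-Cn .$$
Hence $\overline{\theta^2}\le C\,\overline{(\mathcal LF/n)^2}+C/n$. Apply (3.2) to $F/CM$, with $\lambda=n/M$, $B=1/M$ and $\log|\mathcal G_{\mathbf d}|\le Cn^2$. This gives
$$\int_\tau^{3T}\mathbf 1(\max w<M)\,\overline{\theta^2}\le C(M+\log n).\tag{3.3}$$
Cut time into windows of constant length $\Delta$. Call a window *good* if the integral of $\overline{|b-\hat\beta|}$ over it is at most $\delta n$, and *bad* otherwise. We have $\overline{|b-\hat\beta|}\le Cn\overline{|\theta|}$. By (3.3), there are $O(n)$ bad windows, and only $O(K)$ of them have $\max w<K$ throughout.

*Every row.* In row $i$, a unit moves from $w_{ij}$ to $w_{ik}$ at rate $rx_{ij}(b_k-x_{ki}-x_{kj})$. At the start of a window, copy the row to a zero-range process $\zeta$ with rates $r\mathbf 1(\zeta_j>0)\hat\beta_k$. Couple the two so that they jump together whenever possible. A jump from a site that is empty in the other process does not increase their $\ell^1$ distance. In a good window, that distance therefore stays below $C\delta n$ w.o.p.

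Let $F(\zeta)=\sum_jf_{M_0}(\zeta_j)/(1-\hat\chi_{ij})$ for a constant $M_0$. If $\zeta$ has $\xi\hat\beta_i$ occupied sites and $\xi\ge1$, then
$$\mathcal LF\ge\Big(r\sum_k\hat\beta_k\Big)\Big[(\xi-1)d_i+\sum_j\big(\hat\omega_{ij}\mathbf 1(\zeta_j<M_0)-\zeta_j\big)\Big]-O_{M_0}(1)\ge cn(\xi-1)-\frac{Cn}{M_0}.$$
The process $\zeta$ is reversible for the weights $\prod_k\hat\beta_k^{\zeta_k}$, which give each state probability at least $e^{-Cn}$. By (3.2), the integral of $(\mathcal LF/n)^2$ over the window is $O_{M_0}(1)$. So the time average of $(\xi-1)_+$ is at most $C/M_0+O_{M_0}(\Delta^{-1/2})$.

Choose $M_0$ large, then $\Delta$ large, then $\delta$ small. Since $\hat\chi_{ij}\le1-c$, every pair then satisfies $\int(r_e^+-r_e^-)\le-c\Delta$ in every good window.

*Conclusion.* Let $Z$ start at $\max_id_i$, rise by $2\Delta$ in each bad window, and fall by $c\Delta/2$, but not below zero, in each good one. By (2.3) with small $\gamma$, we have $\max w\le Z+CL$. The time spent with $Z>0$ is $O(n)$. A bad window that begins with $Z=0$ has $\max w<K$ throughout, so there are $O(K)$ such windows. The unsuitable times $t$ therefore have measure $O(n+K(1+t_*))=o(T)$. ∎

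### 3.4. High Density

Now let $\rho\to\infty$, with all degrees equal to $d$. When $\rho>n$, a typical row has no empty pair, and $v_i$ is informative only on average over time. We therefore also use the smoothed version
$$\phi_i=\frac1{n-1}\sum_{j\ne i}(1-1/h)^{w_{ij}},\qquad h=\rho/\ell^3 .$$
A direct computation gives
$$(h-1)\mathcal L\phi_i=\phi_i/h-v_i+e_i,\qquad\overline{|e|}\le C(\overline{v\phi}+\bar v\,\bar\phi).\tag{3.4}$$
Let $Q=\frac1{nd}\sum_{i\ne j}w_{ij}^2$, so that $Q\le\max w$.

In the next two lemmas, $L^{13}\rho\le M\le d$ and the initial state has $\max w\le M$. The chain runs for time $M\rho$. It is stopped earlier if $\max w>2M$ or if the bound of Lemma 3.4(c) fails.

**Lemma 3.5.** *W.o.p., $\int\bar v\le CM$ and $\int(\overline{v^2}+\overline{|e|})=o(M)$. Moreover, for all $s<t$,*
$$Q(t)-Q(s)=2\int_s^t(1/\rho-\bar v)+o(M).\tag{3.5}$$

*Proof.* Let $R_i=-\frac1{2d}\mathcal L\sum_jw_{ij}^2$. The matrix $W/d$ is doubly stochastic, so (2.2) gives
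$$R_i=\bar u-u_i(Wu)_i/d+e_i',\qquad |e_i'|\le\frac C\rho+\frac Cn\big(v_i+\bar v+(Wv)_i/d\big),$$
$$-\tfrac12\mathcal LQ=\bar R=\bar v-1/\rho+O\big(\overline{v^2}+\bar v/\rho+\bar v/n+1/d\big).\tag{3.6}$$
In particular, $R_i\ge v_i-\bar v+e'_i$ and $\bar R\ge\bar u-\overline{u^2}+\overline{e'}$.

Put $\delta^2=\overline{R^2}+\overline{e'^2}$. The first inequality gives $\overline{(v-\bar v)_+^2}\le2\delta^2$. The second then gives
$$\bar u\bar v=\bar u-\overline{u^2}+\overline{(u-\bar u)^2}\le C\delta .$$
Since $\bar u\ge c/\ell$, we conclude that
$$\overline{v^2}\le C\ell^2\big(\overline{R^2}+\rho^{-2}\big).\tag{3.7}$$

Apply (3.1) to $F_i=-\frac1{CM}\sum_jw_{ij}^2$, with the square continued linearly above $3M$. We may take $\lambda=d/M$, and $\log|\mathcal G_{\mathbf d}|\le Cn^2\ell$. Thus
$$\int\overline{\Lambda R}\le\frac{CM\ell}\rho+C\int\Big[\overline{\Lambda^2}+\frac r{nd}\sum_\sigma\|\nabla\Lambda\|_\infty\sum_{f:\sigma_f\ne0}(w_f+1)\Big].\tag{3.8}$$

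First take $\Lambda=cR$. A swap changes $R_i$ by $O(1/n)$, and by only $O(1/d)$ unless it involves a pair with $w_f\le1$. If $v'$ is the fraction of such pairs, the last term in (3.8) is $O(1/d+v'/n)$. The numbers of jumps $0\to1$ and $1\to0$ differ by at most $n^2$, so w.o.p. $\int v'\le C\ell(1+\int\bar v)$. With (3.7), this yields
$$\int\overline{v^2}\le C\ell^3\Big(\frac M\rho+\frac Mn+\frac1n\int\bar v\Big).$$
The martingale part of $Q$ has quadratic variation $O(M^2/n^2)$, so (3.6) gives $\int\bar v\le CM+C\int\overline{v^2}$. Together these bounds prove $\int\bar v\le CM$, $\int\overline{v^2}=o(M)$ and (3.5).

Averaging and integrating (3.4) now gives $\int\bar\phi\le ChM$. Take $\Lambda_i=\ell^2\phi_i/\rho$, and then $\Lambda_i=\ell^2\bar\phi/\rho$, in (3.8). Since $|\nabla\phi_i|\le C/nh$, both $\int\overline{\phi R}$ and $\int\bar\phi\bar R$ are at most $CM(1/\ell+\ell^3/n)=o(M)$. By (3.6), $\int\bar v\bar\phi=o(M)$. Finally, $v_i\le R_i+\bar v+|e_i'|$ gives $\int\overline{v\phi}=o(M)$. ∎

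Let $\lambda_i=\frac1n\sum_j(w_{ij}\wedge L\rho)$ be the density of row $i$ with heavy pairs truncated. The next lemma says that a row of density $\lambda$ has, on average over time, a fraction at least about $1/\lambda$ of empty pairs. It holds for every row, whatever the other rows do.

**Lemma 3.6.** *Let $\lambda=\alpha\rho$, where $\alpha$ is a fixed positive continuous function of $t/(M\rho)$. W.o.p., for every node $i$ and time interval $I$,*
$$\int_I\frac{1-u_i^2}2\ge\int_I\Big(\frac2\lambda-\frac{\lambda_i}{\lambda^2}\Big)-o(M).$$

The proof is in Appendix B. Since $\frac12(1-u_i^2)\le v_i$ and $u_iu_j\le\frac12(u_i^2+u_j^2)$, the lemma has two consequences:
$$\int_s^t\bar v\ge\int_s^t\frac1\lambda-o(M)\qquad\text{if }\bar\lambda\le\lambda\text{ on }[s,t),\tag{3.9}$$
$$w_{ij}(t)-w_{ij}(s)\le\int_s^t\Big(\bar v-\frac2\lambda\Big)+o(M)\qquad\text{if }w_{ij}>0\text{ and }\lambda_i,\lambda_j\le\lambda\text{ on }[s,t).\tag{3.10}$$
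The unknown $\bar v$ cancels when (3.10) is added to half of (3.5). This cancellation gives the sharp constant.

*Proof of Theorem 3.1 when $\rho\to\infty$.* Start at $\tau$ with $M=d$, and measure time by $\theta=(t-\tau)/(n\rho^2)$. Fix a small $\eta>0$ and put $\gamma=\eta^2/10$. Define $s(\theta)$ by
$$s(0)=1,\qquad s'=-\frac1{1-s+\eta}.$$
It reaches $\eta$ at $\theta_1=(1-\eta^2)/2$. Up to that time, $\alpha=1-s+2\gamma$ satisfies
$$\frac1\alpha\ge\frac{1+\eta}{1-s+\eta}.\tag{3.11}$$
Consider
$$E_0=\frac Qd-s^2,\qquad E_e=\frac{w_e}d+\frac Q{2d}-s-\frac{s^2}2 .$$
All are nonpositive at $\theta=0$. We claim that none reaches $\gamma$ by time $\theta_1$. Otherwise take the first to do so, and consider the final interval on which it rises from $0$ to $\gamma$.

Suppose it is $E_0$. On that interval, $Q\ge s^2d$ and $\max w\le(s+\gamma)d$. Since $Q\le(\max w)(1-\bar\lambda/\rho)+L\rho$, we get $\bar\lambda\le\alpha\rho$. By (3.5) and (3.9), the rise is at most
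$$\int\Big(2-\frac2\alpha+\frac{2s}{1-s+\eta}\Big)d\theta+o(1).$$
Suppose it is $E_{ij}$. Then $w_{ij}\ge(s-\gamma)d$ on the interval, so $\lambda_i,\lambda_j\le\alpha\rho$. By (3.5) and (3.10), the rise is at most
$$\int\Big(1-\frac2\alpha+\frac{1+s}{1-s+\eta}\Big)d\theta+o(1).$$
Both integrands are nonpositive by (3.11), a contradiction. Hence $\max w\le2\eta d$ at time $\tau+\theta_1n\rho^2$.

Now restart from a state with $\max w\le M$, and take $\lambda=\rho$. By (3.5) and (3.9), $Q\le M+o(M)$ throughout. Apply (3.10) from the last zero of $w_e$, or from time $0$ if there is none. With (3.5), it gives
$$w_e(t)\le(M-t/\rho)_++M/2+o(M).$$
So $\max w$ stays below $2M$, and is at most $0.6M$ at time $M\rho$. We iterate, never taking $M$ below $L^{13}\rho$. After a further time $5\eta n\rho^2+o(T)$, the bound $\max w\le2L^{13}\rho<Kq$ holds and persists until time $3T$. Lemma 3.4(a) bounds $\tau$, and $\eta$ is arbitrary. ∎

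## 4. Mixing without Heavy Pairs

Let $\mathcal E(f)=\frac r2\sum_\sigma\pi[(f(W+\sigma)-f(W))^2]$, where impossible moves are omitted. By Cauchy–Schwarz, for every integer $t\ge1$,
$$\sum_\sigma\pi\big[(f(W+t\sigma)-f(W))^2\big]\le2t^2n^2\mathcal E(f).\tag{4.1}$$

**Theorem 4.1.** *Every $f\ge0$ that vanishes outside $\mathcal G^*$ satisfies*
$$\operatorname{Ent}_\pi(f^2)\le K^Cq^2\rho_-^{-1}\,\mathcal E(f)+o(1)\,\pi(f^2).$$

We use three standard facts [21].

- On the symmetric group $S_N$, $\operatorname{Ent}(f^2)\le\frac{C\log N}N\sum_\tau\mathbb E(f(\tau\,\cdot)-f)^2$, summed over transpositions. Such inequalities tensorize.
- On any finite space, $\operatorname{Ent}_\mu(f^2)\le C\log(1/\min\mu)\operatorname{Var}_\mu f$.
- Changing a measure by a bounded factor changes entropies and variances, including their averaged conditional versions, by a bounded factor.

The idea is to split off a part of $W$ that follows a configuration model. That part absorbs the degree constraints, and the rest becomes a weakly dependent spin system.

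### 4.1. Splitting Off a Configuration Model

Colour the nodes with three colours. Let $c(k)=\sum_{j\le k}(-\frac12)^j/j!$, which lies in $[\frac12,\frac58]$ for $k\ge1$. Given $W$, independently for each bichromatic pair $e$, let $S_e=s$ with probability $2^{-s}c(\lfloor w_e/q\rfloor-s)/s!$ for $0\le s\le\lfloor w_e/q\rfloor$. Put $S_e=0$ on the other pairs, and let $V=W-qS$.

The degrees of $S$ are $a_i=(d_i-\sum_jV_{ij})/q$. Let $A_k$ be their sum over colour $k$. The number of edges of $S$ between colours $1$ and $2$ is $n_{12}=(A_1+A_2-A_3)/2$, and similarly for the other colours. Since $q$ is odd, these numbers are integers whenever $a\in\mathbb Z^n$.

Under $\pi$ and given $V$, the law of $S$ is proportional to $\prod_e1/S_e!$. So $S$ arises from a uniform matching of stubs with no monochromatic pair. Counting these matchings, the law of $V$ is
$$\pi_V(V)\propto\mathbf 1(a\in\mathbb Z^n)\,\frac{2^{-\sum_ia_i/2}\,A_1!\,A_2!\,A_3!}{n_{12}!\,n_{13}!\,n_{23}!\,\prod_ia_i!}\prod_{e\text{ bichromatic}}c(\lfloor V_e/q\rfloor).\tag{4.2}$$

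Put $D=n\rho_-\asymp\bar d/q$ and $s_0=D/K^2$. Let $\Omega=\{0,\dots,Kq-1\}^{\binom n2}$. For $j=1,2$, let $\Omega_j$ consist of those $V\in\Omega$ with $a\in\mathbb Z^n$, all $a_i\ge js_0$ and all $n_{kl}\ge jns_0$.

**Lemma 4.2.** *Suppose each colour has at least $n/4$ nodes. There is a probability measure $\mu^\circ$ on $\{V\in\Omega:a\in\mathbb Z^n\}$, proportional to $\pi_V$ on $\Omega_1$, such that for all $G$,*
$$\operatorname{Ent}_{\mu^\circ}(G^2)\le K^C\Big[\sum_e\mathcal D_{q\mathbf 1_e}(G)+\frac1{qn^2}\sum_{0<t<q}\sum_\sigma\mathcal D_{t\sigma}(G)\Big].$$
*Here $\mathcal D_z(G)=\sum_V\big(\mu^\circ(V)\wedge\mu^\circ(V+z)\big)\big(G(V+z)-G(V)\big)^2$.*

The proof is in Appendix C.

### 4.2. Proof of Theorem 4.1

Normalize $\pi(f^2)=1$. In any $W\in\mathcal G^*$, each row has at least $cD/K$ entries of size at least $q$. For a uniformly random colouring, Chernoff's bound shows that $V\in\Omega_2$ except with probability $Cne^{-cD/K}$. We can therefore fix a colouring, with classes of size at least $n/4$, for which $V\notin\Omega_2$ has probability at most $e^{-K}$ under both $f^2\pi$ and $\pi(\cdot\mid\mathcal G^*)$. By Theorem 3.1, $\pi_V(\Omega_1)\to1$.

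Let $F(V)^2=\mathbb E[f^2\mid V]$, so that
$$\operatorname{Ent}(f^2)=\mathbb E\operatorname{Ent}(f^2\mid V)+\operatorname{Ent}(F^2).$$
Since $f^2\le|\mathcal G_{\mathbf d}|$, the event $V\notin\Omega_2$ contributes $o(1)$ to either term.

*The first term.* The group $S_{A_1}\times S_{A_2}\times S_{A_3}$ acts transitively on the stub matchings. A transposition either fixes $W$ or adds some $q\sigma$ to it. If $f$ is nonzero at either end, at most $CK^2$ transpositions give the same move. Let $\mathcal T(V)$ be the conditional mean of the squared change in $f$, summed over transpositions. By (4.1),
$$\mathbb E\,\mathcal T\le CK^2q^2n^2\mathcal E(f).\tag{4.3}$$
Since $A_k\ge ns_0$ on $\Omega_1$, the inequality for $S_N$ bounds the first term by $K^Cq^2(n/D)\mathcal E(f)+o(1)$.

*The second term.* Apply Lemma 4.2 to $G=F\mathbf 1_{\Omega_2}$. On $\Omega_1$, the ratio $\mu^\circ/\pi_V$ is a constant, at most $1+o(1)$. Every move with one end in $\Omega_2$ has both ends in $\Omega_1$. So, up to $o(1)$, the entropy $\operatorname{Ent}(F^2)$ is bounded by the right side of Lemma 4.2, with $\pi_V$ and $F$ in place of $\mu^\circ$ and $G$, and with moves restricted to $\Omega_1$.

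For any coupling of the conditional laws given $V$ and $V'$, we have $(F(V')-F(V))^2\le\mathbb E(f(W')-f(W))^2$. The moves $t\sigma$ preserve $a$, so we use the same $S$ at both ends. By (4.1), they contribute at most $K^Cq^2\mathcal E(f)$.

Now let $V'=V+q\mathbf 1_{ij}$. Its stubs are those of $V$, less a stub $\alpha$ at $i$ and a stub $\beta$ at $j$, which we choose uniformly. Fix distinct colours $k,l$, with $k$ not the colour of $i$ and $l$ not the colour of $j$. Starting from a uniform matching for $V'$, do the following.

1. Break a uniform matched pair with colours $k,l$. Match its stubs to $\alpha$ and $\beta$ respectively, and replace $V'$ by $V$.
2. Transpose $\beta$ with a uniform stub of its colour, excluding $\alpha$.
3. Transpose $\alpha$ with a uniform stub of its colour.

After step 1, the matching is uniform on the event that $\alpha$ and $\beta$ are not matched together and have partners of colours $k$ and $l$. This event has probability at least $K^{-C}$, and is invariant under the stabilizer of $\alpha$ and $\beta$. Steps 2 and 3, in which the identity is allowed, supply uniform coset representatives of that stabilizer. So the final matching is uniform, and the intermediate ones have density at most $K^C$.

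Step 1 fixes $W$ or adds some $q\sigma$ to it. Each such move at which $f$ changes is chosen with probability at most $CK/(ns_0)$. Summing with the weights $\pi_V(V')$ and using (4.1) gives $K^Cq^2(n/D)\mathcal E(f)$.

In steps 2 and 3, each transposition that involves $j$, respectively $i$, has probability at most $C/(ns_0^2)$. Also $\pi_V(V')\le K^C(D/n)\pi_V(V)$ by (4.2). Summing over $i,j$ and $V$ gives $K^C\,\mathbb E\mathcal T/(nD)$. By (4.3), this completes the proof. ∎

## 5. Cutoff

### 5.1. The Upper Bound

Let $\Lambda=K^Cq^2/\rho_-$ be the constant in Theorem 4.1. Start from any law on $\mathcal G^*$, and kill the chain when it leaves $\mathcal G^*$. Let $g_t$ be its density with respect to $\pi$. Following Gross [22], let $p(t)$ solve $p'=4(p-1)/\Lambda$. Then
$$\frac d{dt}\log\|g_t\|_p\le\frac{p'\operatorname{Ent}(g_t^p)-4(p-1)\mathcal E(g_t^{p/2})}{p^2\,\pi(g_t^p)}\le o(1)\,\frac{p'}{p^2}.$$
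Take $p(0)=1+1/(n\log|\mathcal G_{\mathbf d}|)$, so that $\|g_0\|_{p(0)}\le1+o(1)$. Then $\|g_t\|_2\le1+o(1)$ for $t\ge K\Lambda$.

We transfer this to discrete time. The three pairings of four nodes partition the moves into triangles, so the spectrum of the discrete chain lies in $[-\frac12,1]$. The same then holds for the killed chain. After $k=\lceil\nu K\Lambda\rceil$ steps, the killed density $g$ satisfies
$$\|g\|_2^2\le\|g_{k/\nu}\|_2^2+4^{-k}|\mathcal G_{\mathbf d}|\le1+o(1).$$

Apply Theorem 3.1 with $t_*=2K\Lambda$. The Poisson count of steps is concentrated and independent of the discrete chain. So for each initial state there is $k_0\le(1+3\epsilon)\nu T$ such that, with probability $1-o(1)$, the chain is in $\mathcal G^*$ at steps $k_0,\dots,k_0+k$. Its law at step $k_0+k$ then dominates a density $g$ with $\pi(g)\to1$ and $\|g\|_2\le1+o(1)$. Hence $\|g-1\|_2\to0$, which proves the upper bound.

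### 5.2. The Lower Bound

Sort the degrees and set aside a large constant number of nodes. Pair the others consecutively, and join each pair by as many edges as possible. The residual degrees have an even sum, which is $O(\bar d)$ and at least $2\max_id_i$. They can therefore be realized without loops. We start from the resulting multigraph.

Let $E_0$ be the matching, together with the pairs among the reserved nodes. Let $J$ be $|E_0|$ plus the number of edges outside $E_0$. Then $y\le J$ and $J(0)=O(n)$. By (2.1),
$$\mathcal LJ\le2r|E_0|J=(1+o(1))J/n .$$
By the maximal inequality for supermartingales, with probability $1-o(1)$ we have $J=o(n^2\rho_-)$ up to time $(1-\epsilon)n\log(n\rho_-)$. If $\rho=O(1)$, it follows that $\max w\ge\bar d/2$ up to time $(1-2\epsilon)T$.

If $\rho\to\infty$, it follows that $\tau\ge(1-\epsilon)n\log n$. Let $P$ be the fraction of edges that lie on the matching. By Lemma 3.4(b), $P=1-o(1)$ up to time $\tau$. Afterwards, each matched pair has drift at least $\bar v-v_i-v_j-C(v_i+v_j+\bar v)/n$. Hence $\mathcal LP\ge-(1+o(1))\bar v/d$. Lemma 3.5 with $M=d$ gives
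$$P(t)-\frac{Q(t)}{2d}\ge\frac12-\frac{t-\tau}{n\rho^2}-o(1).$$
So $\max w\ge\epsilon d/2$ until time $\tau+(\frac12-\epsilon)n\rho^2\ge(1-3\epsilon)T$.

In both cases, with probability $1-o(1)$ the chain is outside $\mathcal G^*$ for its first $(1-4\epsilon)\nu T$ steps, while $\pi(\mathcal G^*)\to1$. This completes the proof of Theorem 1.2. ∎

## 6. Discussion

To first order, the sampler spends all of its time removing heavy pairs. Its cost is far below $m^3\log m$ at moderate density, and far above it once $m\gg n^5\log n$.

Several questions remain. We have not treated irregular sequences of growing density, where we expect the constant $\frac12$ to be replaced by a functional of the degree distribution. We have not identified the cutoff window. Finally, Appendix C uses odd cycles to handle congruences modulo $q$, so very dense contingency tables would need a further idea.

## Appendix A. Proof of Lemma 3.4

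It suffices to prove (a) with $O(\epsilon)$ in place of $\epsilon$, where the implied constant does not depend on $\epsilon$. Put $p_{ij}=b_ib_j/2y$, $k=\lceil\bar b\rceil$, $\lambda=\log(1/\bar u)$ and
$$a_e=\frac{(w_e-1)_+\wedge k}k,\qquad A_e=a_e\log_+\frac\epsilon{p_e},\qquad S=\sum_eA_e .$$

Suppose that $y\le2y_0$. Take $c_1$ so small that $\lambda\ge\epsilon^{-2}$ and $\bar b\le\epsilon\min_id_i/8$. Call a node *low* if $b_i\le\bar b/\epsilon$. At most $\epsilon n$ nodes are not low. So all but $O(\epsilon n)$ nodes are low and send half of their edges to low nodes. Each such node has $\sum_{j\text{ low}}a_{ij}\ge1$. Between low nodes, $p_e\le\bar u/\epsilon^2$. Hence
$$S\ge(1-O(\epsilon))\,n\lambda/2.\tag{A.1}$$

**The function $G$.** Let $\varphi$ decrease linearly from $1$ at $y_0$ to $0$ at $2y_0$, and be constant elsewhere. For a swap that removes edges from $e$ and $f$, let
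$$A=\varphi(y)\log(e^{A_e}+e^{A_f}-1),$$
evaluated before the swap. Take $\kappa=\epsilon/(3\log n)$ in Lemma 3.2.

The logarithm is at least $A_e\vee A_f$, and at least $A_e+A_f-A_eA_f$. If $A_{ij}>0$, then $b_i+b_j-1\le b_ib_j\le2\epsilon y$, so $ij$ is disjoint from at least $(1-2\epsilon)y$ occupied pairs. Therefore
$$\sum r(A-\kappa A^2)\ge\varphi(y)\,(1-O(\epsilon))\,\bar uS\max\Big(\frac12,\,1-\frac S{2y}\Big).$$

For the reversed term, let primes denote values after a swap that adds an edge to $e=ij$. Then $a_e'\le x_e$ and $a'_e\le2a_e+2x_e/k$. Also $p_e/p_e'\le1+O(1/b_i+1/b_j)$. By convexity and (2.1),
$$r^+_e(e^{A'_e}-1)\le2\bar u\,p_ea_e'\Big(\frac\epsilon{p'_e}-1\Big)_+\le2\bar u\,a'_e\Big[\epsilon\log_+\frac\epsilon{p_e}+O\Big(\frac1{b_i}+\frac1{b_j}\Big)\Big].$$
The sum over $e$ is $\bar u\,O(\epsilon S+n)$. By the middle expression it is also $O(y)$, so the variation of $\varphi$ costs only $O(1)$, and costs nothing when $y\le y_0$.

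We conclude that $G\ge-C$ everywhere. When $y\le y_0$,
$$G\ge\bar uS/3\ge cy\lambda/n\ge c\log n,\qquad\text{and}\qquad G\ge(1-O(\epsilon))\,y\lambda/n\quad\text{if }S\le\epsilon y.\tag{A.2}$$

**The function $H$.** Since $\pi$ is uniform, we may take for $H$ the length of any prefix code for $W$. Listing the occupied pairs and their multiplicities gives
$$H\le2y\log(C\rho_+/\bar u)\le Cy\lambda\log(2+\rho).\tag{A.3}$$

A second code first records the vector $b$, at cost $n\log n$. Call $e$ *thick* if $\log(\epsilon/p_e)<1$, and *thin* otherwise. Since $\sum_ep_e\le y$, there are at most $3y/\epsilon$ thick pairs. Suppose that $y_1$ thin and $y_2$ thick pairs are occupied.

- The occupied thick pairs and their multiplicities cost $Cy+y_2\log(Cm/y_2)$.
- The positions of the occupied thin pairs cost $y_1\log(Cn^2/y_1)$.
- The values $ka_e$ on those pairs sum to at most $kS$, and so cost $y\log(C+CS/n)$.
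- At most $S$ thin multiplicities then remain unknown.

Taking the shorter of the two codes, we have both (A.3) and
$$H\le y\big[\lambda+\log\rho_++\log(1+S/n)+C\big]+C(S+n)\log m.\tag{A.4}$$

**Parts (a) and (b).** Put $P=(\rho_+\log n)^{1/\epsilon}$. Call a state *central* if $\bar b\ge P$ and $\bar u\le\rho_-/P$. Central states exist only if $\rho\le n$. In such a state,
$$G\ge(1-O(\epsilon))H/n.$$
Indeed, if $S\le n\log^2n$ this follows from (A.2) and (A.4). Otherwise it follows from $G\ge\bar uS/3$ and (A.3). In every state with $y\le y_0$, we have $G\ge cH/(n\log(2+\rho))$.

Let $\Sigma(t)=\int_0^tG\,\mathbf 1(y\le y_0)$. By Lemma 3.2, outside a negligible set of times,
$$\Sigma(t)\le H(W_t)+E,\qquad E=C(T+n\log n).$$
We now count only time spent with $y\le y_0$. Since $G\ge c\log n$, it takes time $o(T)$ for $\Sigma$ to reach $E/\epsilon$. From then on, $H\ge(1-\epsilon)\Sigma$, and $\Sigma$ lies between $n\log n$ and $Cm\log n$.

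In central states, $\log\Sigma$ grows at rate at least $(1-O(\epsilon))/n$. They therefore take time at most $(1+O(\epsilon))n\log\bar d$.

In the other states, $\log\Sigma$ grows at rate at least $c/(n\log(2+\rho))$. If $\bar b<P$, then $\Sigma\le CnP\log m$ by (A.3). If $\bar u>\rho_-/P$, then time $n$ spent in such states brings $\Sigma$ within a factor $CP\log(2+\rho)$ of the largest value that (A.3) allows. So the noncentral states take time $O(n\log(2+\rho)\log P)=o(T)$. This proves (a).

Before $\tau$, we have $\Sigma\le H+n\le Cn^2\ell$ and $G\ge cn\bar u$. This proves (b).

**Part (c).** Start from $W$ with $y\ge y_0$, and let $t_0=c_2/\rho_-$ for a small constant $c_2$. Except with probability $e^{-cy_0}$, the number of jumps by time $t_0$ is of order $c_2\rho_-n^2$, and $y\ge y_0/2$ throughout.

During this period, at least $y_0^2/8$ swaps are available, and at most $C\rho_-n^2$ of them touch any given pair. For small $c_2$, each jump therefore touches a previously touched pair with conditional probability at most $\frac14$. Such a jump lowers the $\ell^1$ distance from $W$ by at most $4$, and every other jump raises it by $4$. Hence the transition probabilities satisfy $p_{t_0}(W,W)\le e^{-cy_0}$.

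By symmetry of the chain, for all $t\ge t_0$ and all $W'$,
$$p_t(W,W')\le p_t(W,W)^{1/2}\le p_{t_0}(W,W)^{1/2}\le e^{-cy_0/2}.$$
By (A.3), for small $c'$ at most $e^{cy_0/4}$ states have $\bar u\le c'\rho_-/\ell$. So the expected time spent in them is at most $3Te^{-cy_0/4}$. Since all jump rates are at most $n^2$, w.o.p. they are never visited. ∎

## Appendix B. Proof of Lemma 3.6

By splitting $I$ into a large fixed number of pieces, we may take $\alpha$ constant. We may also assume that $\int_Iv_i\le CM$, since otherwise there is nothing to prove. Write $\langle\cdot\rangle$ for the average over $j\ne i$, and put $z_j=1-x_{ij}$. Call a quantity *negligible* if its integral over $I$ is $o(M\rho)$.

**The vector $\phi$ varies slowly.** Cut time into windows of length $L\rho^2$. A window starting at $t_0$ is *steady* if $\overline{|\phi(t)-\phi(t_0)|}\le L^{-2}$ throughout. We claim that w.o.p. at most $L^9$ windows are unsteady.

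In an unsteady window there are signs $s_j$ for which $F=nh\sum_js_j\phi_j$ rises by $cn^2h/L^2$. We may take the end of the rise on a time grid of mesh $1/n$. The jumps of $F$ are bounded and occur at rate at most $n^2$. For the stationary chain, the increment of $F$ is half the difference of a forward and a backward martingale increment [16]. Add these increments over $J$ prescribed windows, with prescribed signs and end times. Freedman's inequality bounds the probability of all $J$ rises by $2\exp(-cJn^2/L^8)$. There are at most $(2^nm^C)^J$ prescriptions, and fixing the initial state costs a factor $e^{Cn^2\ell}$. Taking $J=\lceil L^9\rceil$ proves the claim.

**An auxiliary row.** At the start of each window, draw a fresh uniform $Y\in\mathbb Z_+^{[n]\setminus\{i\}}$ with sum $\lfloor\lambda(n-1)\rfloor$. Whenever the clock of a swap $ij,kl\to ik,jl$ rings, move a unit from $Y_j$ to $Y_k$ if $Y_j>0$. We do this whether or not the swap is possible in $W$. Within a window, $Y$ is a stationary mean-field zero-range process, independent of $W(t_0)$.

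At each time, $Y$ is a vector of independent geometric variables conditioned on an event of probability at least $m^{-C}$. By Hoeffding's inequality, w.o.p. each of the bounded averages of its coordinates used below stays within $n^{-1/3}$ times its bound of the geometric mean value, at all times.

Let $a$ be the fraction of empty sites of $Y$, and let $\phi^Y=\langle(1-1/h)^{Y_j}\rangle$. Then $\phi^Y=(1+o(1))h/\lambda$. The computation behind (3.4) gives
$$(h-1)\mathcal L\phi^Y=(1+o(1))/\lambda-(1+o(1))a.\tag{B.1}$$
In particular, $\int a\le CM$.

Fix a large constant $B$ and put
$$g(w)=B\rho\big(1-e^{-w/B\rho}\big),\qquad\mu=\langle g(w_{ij})\rangle,\qquad\tilde g_j=g(Y_j)-\langle g(Y)\rangle .$$
Note that $\mu\le(1+o(1))\lambda_i$.

**Two negligible terms.** We claim that $(a-1/\lambda)\mu$ and $\langle\tilde g_jv_j\rangle$ are negligible. Apply Dynkin's formula to the products $h\mu\phi^Y$ and $h\langle\tilde g_j\phi_j\rangle$.

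- Their boundary terms are $O(\rho^2)$ per window.
- Their martingales have quadratic variation $O(\rho^2/n)$ per unit time.
- Simultaneous jumps of the two factors contribute $O(1/n)$ per unit time.
- We have $|\mathcal L\mu|\le C(v_i+\bar v+1/\rho)$ and $\langle|\mathcal L\tilde g_j|\rangle\le C(a+1/\rho)$. Multiplied by $h=o(\rho)$, both are negligible.

So $h\mu\mathcal L\phi^Y$ and $h\langle\tilde g_j\mathcal L\phi_j\rangle$ are negligible. The first claim now follows from (B.1).

By (3.4) and Lemma 3.5, the second claim reduces to showing that $\langle\tilde g_j\phi_j\rangle/h$ is negligible. Independence gives $\langle\tilde g_j(t)\phi_j(t_0)\rangle=O(\rho n^{-1/3})$. In a steady window the quantity is therefore $O(\ell^3(n^{-1/3}+L^{-2}))=o(1)$. The unsteady windows contribute $O(L^{10}\ell^3\rho^2)=o(M\rho)$ in total.

**The main inequality.** The increments $g'(w)=g(w+1)-g(w)$ lie in $[1-(w+1)/B\rho,\,1]$, and decrease by at most $1/B\rho$ at each step. Hence
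$$\mathcal Lg(Y_j)\ge-(1+2/n)a-1/B\rho .$$
Up to the error in (2.2), we also have
$$\mathcal Lg(w_{ij})\ge g'(w_{ij})\bar v-v_i-v_j+z_j(1-\bar v)-2/B\rho .$$
The entries $Y_j$ and $w_{ij}$ never jump in opposite directions. On average over $j$, they jump together at rate $2-O(v_i+\bar v+a)$. Furthermore, Cauchy–Schwarz gives
$$\langle g(Y_j)(1-g'(w_{ij}))\rangle\le C\rho B^{-1/2},\qquad\int_I\bar vv_i\le\Big(\int\overline{v^2}\int_Iv_i\Big)^{1/2}=o(M).$$
Combining these facts with the two claims, up to negligible terms,
$$\mathcal L\langle g(Y_j)g(w_{ij})\rangle\ge2-\frac{\lambda_i}\lambda-\langle g(Y_j)(v_i-z_j)\rangle-CB^{-1/2}(1+\rho\bar v).\tag{B.2}$$
The left side is itself negligible, by the same boundary and martingale estimates as above.

It remains to bound the third term on the right. We have $\langle g(Y_j)\rangle\le\lambda$. The empirical law of $Y_j/\lambda$ tends to the standard exponential law, whose $p$-quantile is at least $p$. Also $g(w)\ge(1-C/B)(w\wedge\lambda)$. The average $\langle g(Y_j)z_j\rangle$ is smallest when $z$ selects the smallest coordinates of $Y$, and so
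$$\langle g(Y_j)z_j\rangle\ge\lambda\big[v_i^2/2-(C/B+o(1))v_i\big].$$
Since $v_i-v_i^2/2=(1-u_i^2)/2$, integrating (B.2) gives
$$\lambda\int_I\frac{1-u_i^2}2\ge\int_I\Big(2-\frac{\lambda_i}\lambda\Big)-\big(CB^{-1/2}+o(1)\big)M\rho .$$
Here $C$ does not depend on $B$, and $B$ is arbitrary. ∎

## Appendix C. Proof of Lemma 4.2

### C.1. Tensorization

The next lemma combines the Bochner method [17, 19] with the passage from covariance bounds to entropy in [20]. The observation that a positive semidefinite repulsion costs nothing in such estimates was exploited in [18].

Let $\mu$ be a positive measure on a product of $N\ge2$ finite sets, each with a distinguished element $0$. Let $V^e$ be $V$ with coordinate $e$ set to $0$. For $e\ne f$, put
$$\Phi_{ef}(V)=\frac{\mu(V^e)\mu(V^f)}{\mu(V)\mu(V^{ef})}-1,\qquad\Phi_{ee}=0.$$
Let $\epsilon_{ef}(V)$ be the maximum of $|\Phi_{ef}|$ over the values of $V_e$ and $V_f$.

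**Lemma C.1.** *Let $\delta\le c/\log N$, for a small absolute constant $c$. Suppose that $\Phi(V)\succeq-\delta I$ and $\sum_{f:V_f\ne0}\epsilon_{ef}(V)^2\le\delta$ for all $V$ and $e$. If $\mathcal S$ is a uniform set of $k\ge1$ coordinates, then*
$$\operatorname{Ent}_\mu g\le\frac{2N}k\,\mathbb E\operatorname{Ent}_\mu(g\mid V_{\mathcal S^c}).$$

*Proof.* Let $g_e$ be $g$ minus its conditional mean given all coordinates but $e$. Condition on all coordinates but $e$ and $f$, and center $g$. Put $\alpha=\mathbb E[g\mid V_e]$, $\beta=\mathbb E[g\mid V_f]$ and $\zeta=g-\alpha-\beta$. Then
$$g_e=\alpha+\zeta,\qquad g_f=\beta+\zeta,\qquad\mathbb E[g_eg_f]=\mathbb E\zeta^2-\mathbb E[\alpha\beta].$$
The measure $(1+\Phi_{ef})\mu$ is a product in these two coordinates, so
$$-\mathbb E[\alpha\beta]=\mathbb E[\Phi_{ef}\alpha\beta]-\frac{\mathbb E[\Phi_{ef}\alpha]\,\mathbb E[\Phi_{ef}\beta]}{\mathbb E[1+\Phi_{ef}]}.$$
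Note that $\Phi_{ef}$ vanishes unless both coordinates are nonzero. Substitute $\alpha=g_e-\zeta$ and $\beta=g_f-\zeta$, and absorb the terms in $\zeta$ into $\mathbb E\zeta^2$. We obtain
$$\mathbb E[g_eg_f]\ge\mathbb E[\Phi_{ef}g_eg_f]-C\epsilon_{ef}^2\,\mathbb E\big[\mathbf 1(V_e\ne0,V_f\ne0)(g_e^2+g_f^2)\big].$$
Summing gives $\|\sum_eg_e\|^2\ge\gamma\sum_e\|g_e\|^2$, with $\gamma=1-C\delta$. The operator $g\mapsto\sum_eg_e$ thus has spectral gap at least $\gamma$. In particular,
$$\gamma\operatorname{Var}\sum_eh_e(V_e)\le\sum_e\mathbb Eh_e^2 .$$
The hypotheses survive product tilts and conditioning on coordinates, so this inequality does too.

Now let $g>0$ have mean one, and let $m_e=\mathbb E[g\mid V_e]$. By the last inequality, the function $t\mapsto\log\mathbb E\prod_e(1-t+tm_e)^\gamma$ is concave on $[0,1]$. Its value and derivative vanish at $0$, so $\mathbb E\prod_em_e^\gamma\le1$. The variational formula for entropy gives $\gamma\sum_e\operatorname{Ent}m_e\le\operatorname{Ent}g$. By the chain rule, for uniform $e$,
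$$\operatorname{Ent}g\le\frac N{N-1/\gamma}\,\mathbb E\operatorname{Ent}(g\mid V_e).$$
Iterate until $k$ coordinates remain. ∎

### C.2. Construction of the Measure

Let $\Gamma(z)=\log z!$ for real $z>0$. Let $\tilde\Gamma$ be a smooth convex function equal to $\Gamma$ on $[ns_0,\infty)$ and affine on $(-\infty,0]$, with $\tilde\Gamma''\le C/(ns_0)$ and $|\tilde\Gamma'''|\le C/(ns_0)^2$. On the box $[s_0/2,CD]^n$, define
$$U_0(a)=\tfrac{\log2}2\sum_ia_i+\sum_i\Gamma(a_i)-\sum_k\Gamma(A_k)+\sum_{k<l}\tilde\Gamma(n_{kl}).$$
There $|\partial_iU_0|\le\Theta$, where $\Theta=C\log(K/\rho_-)$.

Let $\varsigma$ be smooth and convex, equal to $s_0/2$ on $(-\infty,0]$ and to the identity on $[s_0,\infty)$, with $\varsigma''\le C/s_0$ and $|\varsigma'''|\le C/s_0^2$. Put
$$U(a)=U_0\big(\varsigma(a_1),\dots,\varsigma(a_n)\big)+\Theta\sum_i\big(\varsigma(a_i)-a_i\big).$$
Define $\mu\propto e^{-U(a)}\prod_{e\text{ bichromatic}}c(\lfloor V_e/q\rfloor)$ on all of $\Omega$, and let $\mu^\circ=\mu(\cdot\mid a\in\mathbb Z^n)$. By (4.2), $\mu^\circ$ is proportional to $\pi_V$ on $\Omega_1$.

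With $\iota_{ij}=\mathbf 1(i=j)+1/n$, we have
$$|\partial_i\partial_jU|\le K^C\iota_{ij}/D,\qquad|\partial_i\partial_j\partial_kU|\le K^C\iota_{ij}/D^2.\tag{C.1}$$
Both derivatives vanish unless $a_i,a_j>0$.

If $\Gamma''(z)$ is replaced by $1/z$, the Hessian of $\sum\Gamma(a_i)-\sum\Gamma(A_k)$ becomes positive semidefinite, by Cauchy–Schwarz. The other contributions to $\nabla^2U$ are positive semidefinite, because $\Theta+\partial_iU_0\ge0$. So $\nabla^2U$ differs from some $J\succeq0$ by at most $K^C\iota_{ij}/D^2$ in entry $ij$. It follows that, for $e\neq f$,
$$\Phi_{ef}=\frac{V_eV_f}{q^2}\sum_{i\in e,\,j\in f}\Big(J_{ij}+O\big(K^C\iota_{ij}/D^2\big)\Big).$$
Only nodes with $a_i>-2K$ contribute to $\Phi_{ef}$ or $\epsilon_{ef}$. Each such node meets at most $CD$ pairs with $V_f\ne0$. Bounding row sums, we find that $\mu$ satisfies Lemma C.1 with $\delta=K^C/D$.

A monotone probability measure on $\{0,\dots,K-1\}$ satisfies a Poincaré inequality with constant $K^2$, when each unit step is weighted by the smaller of its two probabilities. If $q=1$, then $\mu^\circ=\mu$, and by (C.1) each single-site conditional law is within a bounded factor of a truncated geometric law. Lemma C.1 with $k=1$ then proves Lemma 4.2.

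### C.3. The Congruences

Now let $q>1$, so that $D=n$. Let $B$ be a set of at most $K^C$ nodes, and condition $\mu$ on all pairs not contained in $B$. By (C.1), the conditional law is proportional to a product measure times
$$1+\sum_{e,f\subset B}J'_{ef}V_eV_f/q^2+O(K^C/n^2),\qquad|J'_{ef}|\le K^C/n.\tag{C.2}$$
Under the product measure, the quotients $\lfloor V_e/q\rfloor$ and the residues $R_e\in\mathbb Z_q$ are all independent. Since $\Theta=O(\log K)$, the law $\nu_e$ of $R_e$ lies between $\kappa/q$ and $1/(\kappa q)$, where $\kappa=K^{-C}$ does not depend on $B$. Put $s=\lceil K^2\kappa^{-12}\rceil$.

**The degrees are equidistributed.** Suppose $|B|\ge s$ is odd. We claim that, under the product measure, the degree vector of $R$ is uniform on $\mathbb Z_q^B$ up to relative error $n^{-3}$. We claim this even after conditioning on two coordinates.

By Fourier inversion, it suffices to bound $\sum_{\xi\ne0}\prod_{ij}|\hat\nu_{ij}(\xi_i+\xi_j)|$, with two factors omitted. We have $|\hat\nu_e|\le1-\kappa$ away from $0$, and $\sum|\hat\nu_e|^2\le1/\kappa$.

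Fix the support of $\xi$, of size $k$. Since $q$ is odd, the pairs within the support that have $\xi_i+\xi_j=0$ form a bipartite graph. So at least $k|B|/5$ pairs have $\xi_i+\xi_j\ne0$. Enlarge the support to an odd set of size between $9$ and $k+8$. On it, take two edge-disjoint Hamilton cycles that avoid the omitted pairs. The sums along an odd cycle determine $\xi$. By Cauchy–Schwarz, the product over these two cycles therefore sums to at most $\kappa^{-k-8}$. The whole sum is at most
$$\sum_{k\ge1}|B|^k\kappa^{-k-8}e^{-\kappa k|B|/6}\le n^{-3}.$$
This proves the claim. By (C.2), the same equidistribution holds under the conditioned $\mu$, with error $K^C/n^2$.

**Reduction to small blocks.** Partition the nodes at random into groups of prescribed odd sizes between $s$ and $3s$. Let $O$ be the set of pairs that join different groups. Treating one group at a time, we get
$$\mu(a\in\mathbb Z^n\mid V_O)=(1+o(1))q^{-n}.$$
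So the laws of $V_O$ under $\mu$ and $\mu^\circ$ agree up to a factor $1+o(1)$.

Apply Lemma C.1 to the function $\mathbb E_{\mu^\circ}[g\mid V_O]$, with $k=\lfloor n/100s\rfloor$, and weaken the conditioning to $V_{O\setminus\mathcal S}$. The resulting inequality involves only the law of $V_O$, so it transfers to $\mu^\circ$. By the chain rule,
$$\operatorname{Ent}_{\mu^\circ}g\le K^Cn\,\mathbb E\operatorname{Ent}_{\mu^\circ}(g\mid V_{O\setminus\mathcal S}).$$

The pairs in $\mathcal S$ form a subcritical random graph on the groups. Its components contain at most $K$ groups, except with probability $ne^{-cK}$. That event can be absorbed into the left side.

Condition only on the pairs between different components. The congruences now constrain each component separately. Regard each component as a single coordinate. By (C.1), any two of them interact with $\epsilon_{ef}\le K^C/n^2$, so Lemma C.1 applies again. Enlarging each component at random and using symmetry, we obtain
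$$\operatorname{Ent}_{\mu^\circ}g\le K^Cn^2\,\mathbb E\operatorname{Ent}_{\mu^\circ}(g\mid V_e:e\not\subset B),\tag{C.3}$$
where $B$ is a uniform set of a fixed odd size between $3sK$ and $4sK$.

**Inside a block.** The conditional law in (C.3) is within a bounded factor of the product measure conditioned on the degrees of $R$. Since $\log q\le K$, it suffices to bound the variance of $G$, at the cost of a factor $K^C$. The quotients are handled by the one-dimensional inequality of Section C.2. We now fix them and consider the residues.

Take independent samples $R,R'$ from the conditioned product law. Given them, mark each pair independently with probability
$$\frac{\kappa^2}{q^2\nu_e(R_e)\nu_e(R'_e)}\ge\kappa^4 .$$
Whatever $R$ and $R'$ are, with probability at least $\frac12$ the marked pairs contain a spanning tree of depth at most two, together with an edge joining two children of the root. Choose such a subgraph $\mathcal T$ by a fixed rule.

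Since $q$ is odd, any residues off $\mathcal T$ extend uniquely to $\mathcal T$ with the required degrees. Marked pairs carry constant weight. Given the marks, the couples $(R_e,R'_e)$ with $e\notin\mathcal T$ are therefore independent, and each is exchangeable. Pass from $R$ to $R'$ by exchanging these couples one at a time.

Each step adds $t\gamma$ modulo $q$, where $2t=R'_e-R_e$. Here $\gamma$ is an integer v### C.3 (continued)

Here $\gamma$ is an integer vector with zero degrees, bounded entries and bounded support, and $\gamma_e=2$. The state before the step, jointly with $R'_e$ and the marks, has the same law as $R$ jointly with $R'_e$ and the marks. By equidistribution, each value of $R'_e$ has probability at most $2/(\kappa q)$. Summing over the at most $K^C$ possible vectors $\gamma$, we get
$$\operatorname{Var}G\le K^C\sum_\gamma\frac1q\sum_{t\in\mathbb Z_q}\mathbb E\big(G(R+t\gamma)-G(R)\big)^2 .$$

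Swap vectors generate the lattice of integer vectors with zero degrees. So each $\gamma$ is a sum of boundedly many swap vectors in $B$. To add $t\sigma$ modulo $q$, first move the four quotients into $[1,K-2]$. Then add $t\sigma$ to $V$, and finally restore the quotients. This uses one move $t\sigma$ and boundedly many moves $\pm q\mathbf 1_e$. All the weights along the way agree up to a factor $K^C$.

The conditional entropy in (C.3) is thus at most $K^C$ times the contribution of the block to
$$\sum_{e\subset B}\mathcal D_{q\mathbf 1_e}(G)+\frac1q\sum_{0<t<q}\sum_{\sigma\subset B}\mathcal D_{t\sigma}(G).$$
A given pair lies in $B$ with probability at most $K^C/n^2$, and a given swap with probability at most $K^C/n^4$. Inserting these bounds into (C.3) proves Lemma 4.2. ∎
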